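# Optimal Length Independent PAC-Bayes Bounds for Simple RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization guarantees for Recurrent Neural Networks (RNNs) usually deteriorate as sequences get longer. The known length independent guarantees need stable or saturated dynamics, and they grow polynomially with the weights. We determine the optimal length independent complexity, with its leading constant, in two settings. For a Simple RNN with $p$ parameters of norm $R$ whose training predictions withstand disturbances of size $r$, it is $p\ln(R/r)$ to leading order. For a saturated tanh network with $d$ neurons reading a finite alphabet, it is $pd\ln 2$ to leading order, however large the weights are. Both bounds have fast rates, and their conditions involve the training sample only. We also show that two conditions proposed earlier, robustness to a constant bias perturbation and desynchronised saturation, do not imply any length independent bound.

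## 1 INTRODUCTION

A recurrent network applies the same weights at every step of a sequence, so a tiny change of the weights can have a large effect on a long input. For this reason the VC dimension of RNNs grows with the length of the data (Koiran and Sontag, 1998), as do the general norm-based bounds (Chen et al., 2020; Cheng et al., 2024).

The usual remedy is to assume contractive dynamics, which excludes long-term memory. Mitarchuk et al. (2024) went beyond this for Simple RNNs (SRNs). Their backbone theorem derives a length independent PAC-Bayes bound from robustness to a perturbation of the bias, and they apply it to stable and saturated networks. The bound is polynomial in the norms and in the amplification of the noise, and it contains an unobserved probability $\tau$. It also diverges as the weights are scaled up, which is how a network reaches full saturation. They leave open the tightening of the bound and its extension to finite automata.

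We address both questions.

- We prove a backbone theorem that is logarithmic in the norms and in the amplification, has fast rates, and replaces $\tau$ by an empirical quantity (Theorem 3.1).
- For saturated SRNs on a finite alphabet, we remove the size of the weights altogether (Theorem 3.3).
- We show that both bounds have the optimal leading constant (Theorem 3.5).
- Our disturbances vary in time, whereas those of Mitarchuk et al. are constant. Some change of hypothesis is unavoidable, because their backbone theorem is false as stated (Theorem 3.6).

Section 2 fixes the setting and Section 3 states the results. Section 4 explains the proofs, which are given in full in the appendices. Section 5 covers related work and limitations.

## 2 PRELIMINARIES

### 2.1 Notations

We write $x[j]$ for a coordinate, and $\|\cdot\|$ for the Euclidean and spectral norms. The divergence between two Bernoulli laws is $\mathrm{kl}(q\|\ell)$. We set $\mathrm{kl}_+(q\|\ell)=\mathrm{kl}(q\|\ell)\mathbf 1_{\{q\le\ell\}}$, which is nonincreasing in $q$ and nondecreasing in $\ell$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

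### 2.2 Simple Recurrent Networks

An input is a sequence $X=(x_1,\dots,x_T)$ of any length $T\ge1$. Its elements lie in a set $\mathcal A\subset\mathbb R^u$ of vectors of norm at most $B$. The initial state $h_0\in[-1,1]^d$ is fixed. A SRN with $d$ neurons and $o\ge2$ classes has parameters $P=\mathbf{vec}(U,W,V,b,c)\in\mathbb R^p$, where $p=d(d+u+1)+o(d+1)$. Its *run* under a disturbance $\xi=(\xi_1,\dots,\xi_{T+1})$ is

$$a_k=Ux_k+Wh_{k-1}+b+\xi_k,\qquad h_k=\tanh(a_k),\qquad z=Vh_T+c+\xi_{T+1}.$$

We call $z$ the scores. The output of the network is $\tanh(z)$ for $\xi=0$. We write $\omega=\max(1,\|W\|)$.

**Definition 2.1 (Contractive run).** *For $0<\kappa\le1$, a run is $\kappa$-contractive if $\|W\|(1-h_k[j]^2)\le1-\kappa$ for all $1\le k\le T$ and all $j$.*

This covers two regimes of Mitarchuk et al. (2024). A *stable* SRN has $\|W\|<1$, and $\kappa=1-\|W\|$ works. A *$\beta$-saturated* SRN has $|h_k[j]|>\beta$ throughout. Their condition $\beta>\sqrt{1-1/\|W\|}$ says exactly that $\kappa=1-(1-\beta^2)\|W\|$ is positive. Their third regime, *DS $\beta$-saturation*, only asks that each neuron exceed $\beta$ in absolute value once in every window of $F$ steps.

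### 2.3 Supervised Classification Setting

The sample consists of $m$ independent examples $(X,y)$ from an unknown distribution. The *margin* of an example is output $y$ minus the largest other output. The risk $L_0(P)$ is the probability of a margin at most $0$. The loss $\widehat L_\gamma(P)$ is the fraction of the sample with margin at most $\gamma$.

**Definition 2.2 (Robust and good examples).** *An example $(X,y)$ is $r$-robust if $z[y]$ is the unique largest score for every disturbance with $\max_k\|\xi_k\|\le r$. It is $(\kappa,\gamma)$-good if its undisturbed run is $\kappa$-contractive and its margin exceeds $\gamma$. The fractions of the sample that lack these properties are $\widehat L^{\,r}(P)$ and $\widehat L_{\kappa,\gamma}(P)$.*

### 2.4 PAC-Bayesian Framework

**Lemma 2.3 (Seeger, 2002; Langford, 2005).** *Fix a prior $\pi$ and a $\{0,1\}$-valued loss. With probability at least $1-\delta$, the average empirical loss $\hat\ell_{\mathcal Q}$ and expected loss $\ell_{\mathcal Q}$ of every posterior $\mathcal Q$ satisfy*
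$$m\,\mathrm{kl}(\hat\ell_{\mathcal Q}\|\ell_{\mathcal Q})\le KL(\mathcal Q\|\pi)+\ln\tfrac{m+1}{\delta}.$$

Recall that $\mathrm{kl}_+(q\|\ell)\le t$ implies $\ell\le q+\sqrt{2qt}+2t$. Bounds of this form therefore decay as $1/m$, up to a logarithm, when the empirical loss is zero.

For comparison, we recall Theorem 3.1 of Mitarchuk et al. (2024). Let $\tilde h_k$ be the states under a *constant* disturbance $\xi_k=\varepsilon$. The hypothesis is that for each $\|\varepsilon\|\le\mathcal E$, with probability at least $1-\tau$ over $X$,

$$\max_k\|\tilde h_k-h_k\|\le\mathcal C\|\varepsilon\|+\alpha,\qquad\text{where}\quad 4\|V\|\alpha<\bar\gamma:=\min\big(\gamma,\,4\mathcal E\|V\|(\mathcal C+1)\big).\tag{1}$$

With $D=\max(d,o)$, the stated conclusion is

$$L_0\le\widehat L_\gamma+\tau+\tilde O\big(\mathcal M/\sqrt m\big),\qquad \mathcal M=D\,\mathcal C B\|V\|\|P\|_{\rm Fro}/\bar\gamma.\tag{2}$$

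## 3 MAIN RESULTS

### 3.1 A Logarithmic Backbone Theorem

Let $w(\mathcal A)=\mathbb E\sup_{x\in\mathcal A}\langle G,x\rangle$ with $G$ standard Gaussian. It is at most $B\min(\sqrt u,\sqrt{2\ln|\mathcal A|})$. Set

$$\Lambda=4\big(B\sqrt d+w(\mathcal A)+2d+2o\big),\qquad K_r(P)=\frac p2\ln\Big(1+\frac{\Lambda^2\|P\|_{\rm Fro}^2}{p\,r^2}\Big).$$

**Theorem 3.1 (Backbone theorem).** *Fix $r>0$. For every distribution, with probability at least $1-\delta$, every SRN $P$ satisfies*
$$m\,\mathrm{kl}_+\big(\widehat L^{\,r}(P)\,\|\,L_0(P)\big)\le K_r(P)+3\sqrt{K_r(P)}+5+\ln\tfrac{m+1}\delta .$$

By a union bound, $r=2^i$ may be chosen after seeing the data, at an additional cost of $\ln(3(|i|+1)^2)$.

To compare with (2), suppose that the inequality in (1) holds for time-varying disturbances, with $\max_k\|\xi_k\|$ in place of $\|\varepsilon\|$, on all but a fraction $\hat\tau$ of the *sample*. Take $r=\min\{\mathcal E,\gamma/(4\mathcal C\|V\|+4)\}$. On those examples each score moves by at most $\gamma/2$, so $\widehat L^{\,r}\le\widehat L_\gamma+\hat\tau$. If $B,\mathcal C,\|V\|\ge1$ and $w(\mathcal A)=O(DB)$, the complexity $\mathcal M^2$ of (2) becomes

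$$\tfrac p2\ln\big(1+O(\mathcal M^2)/p\big).$$

This is always $O(\mathcal M^2)$, and it grows only logarithmically once $\mathcal M^2$ exceeds $p$.

Stable and $\beta$-saturated SRNs need no further assumption.

**Proposition 3.2.** *A $(\kappa,\gamma)$-good example is $r$-robust for*
$$r=\min\Big\{\frac{\kappa^2}8,\ \frac{\gamma}{2+4\|V\|/(\kappa\omega)}\Big\}.$$

### 3.2 A Norm-Free Bound for Saturated SRNs

**Theorem 3.3 (Saturated SRNs).** *Let $\mathcal A$ consist of the $u$ one-hot vectors, and fix $0<\kappa\le1$. For every distribution, with probability at least $1-\delta$, every SRN $P$ and every $\gamma>0$ with $\gamma\ge\kappa\|V\|/\omega$ satisfy*
$$m\,\mathrm{kl}_+\big(\widehat L_{\kappa,\gamma}(P)\,\|\,L_0(P)\big)\le pd\ln2+O\big(p\ln(p/\kappa)\big)+\ln\tfrac{m+1}\delta .$$

Suppose $\|W\|\ge1$ and multiply all weights by $\Gamma\to\infty$. The complexity in (2) grows at least as $\Gamma^2$. In Theorem 3.3, neither the right-hand side nor the condition on $\gamma$ changes. The theorem thus holds uniformly from stable networks up to the fully saturated limit, where SRNs are finite automata (Merrill et al., 2020).

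### 3.3 Optimality

Fix a property of examples that implies correct classification, such as being $r$-robust. Call a family $(P_\theta)_{\theta\in\Theta}$ of two-class SRNs *independent* if every $S\subseteq\Theta$ has a sequence $X_S$ such that:

- $(X_S,1)$ has the property for every $P_\theta$ with $\theta\in S$;
- $(X_S,2)$ has the property for every $P_\theta$ with $\theta\notin S$.

**Lemma 3.4.** *Consider an independent family of size $N$. Let $q\in\{0,\frac1m,\dots,1\}$ and $q<\ell<1$ satisfy $m\,\mathrm{kl}(q\|\ell)\le\ln N-\ln(3m+3)$. For some distribution, with probability at least $0.95$, some member has risk $\ell$ while the property fails on exactly a fraction $q$ of the sample. Moreover, the family shatters $\lfloor\log_2N\rfloor$ sequences, with the property holding on all of them.*

So no bound of the form above can have a complexity below $\ln N-O(\ln(m+1))$. By the shattering and the lower bound of Ehrenfeucht et al. (1989), any learner also needs $\Omega(\ln N/\ell)$ examples to reach a small risk $\ell$.

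**Theorem 3.5 (Matching lower bounds).** *Let $o=2$. There is an absolute constant $c_0$ such that the following hold.*

*(a) Let $\mathcal A$ be the unit ball, $d\ge6$, $u\ge9$, $0<r\le1/10$ and $R\ge c_0d^7$. Some family with $\|P_\theta\|_{\rm Fro}\le R$ is independent for $r$-robustness and has*
$$\ln N\ge(d-4)(d+u-14)\ln\frac{R}{c_0d^7r}.$$

*(b) Let $\mathcal A$ consist of $u\ge8$ one-hot vectors. Some family is independent for $(\frac12,1)$-goodness, has $\|V\|=\sqrt2$, and has $\ln N\ge(1-o(1))\,pd\ln2$ as $d\to\infty$.*

In case (a) we have $\Lambda^2=O(p)$, so $K_r\le p\ln(R/r)+O(p)$. The ratio of the upper and lower bounds tends to $1$ when $d\to\infty$ and $\ln(R/r)/\ln d\to\infty$. In case (b), the ratio to Theorem 3.3 tends to $1$ when $\ln u=o(d)$.

Unlike (2), Theorem 3.1 depends on the input dimension, through $w(\mathcal A)$. Such a dependence is needed even for one saturated neuron. Let $\Theta$ consist of $e^{\Omega(u)}$ unit vectors with pairwise inner products in $[-0.1,0.1]$. Take $h_0=-1$ and $h_k=\tanh(10h_{k-1}+30\langle\theta,x_k\rangle)$. On a sequence listing $0$ and the elements of $S$, the neuron stays $0.99$-saturated, and it ends positive exactly when $\theta\in S$.

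### 3.4 Two Conditions That Do Not Suffice

**Theorem 3.6.** *For every $N$ there are families of $N$ SRNs with $B=1$, independent for the property "the margin exceeds $1$", of each of the following kinds.*

*(i) We have $d=1000$, $u=6$ and $\|P_\theta\|_{\rm Fro}=O(1)$. Every member satisfies (1) on every $X_S$, with $\mathcal E=1$, $\mathcal C=10$, $\alpha=5$ and $\gamma=1$.*

*(ii) Given $\beta<1$, we have $d=2000$ and $u=8$, the matrix $W$ depends on neither $N$ nor $\beta$, and $\|P_\theta\|_{\rm Fro}$ is bounded in terms of $\beta$ only. Every member is DS $\beta$-saturated with $F=2$ on every $X_S$.*

Take $N=(3m+3)2^m$ in Lemma 3.4. With probability at least $0.95$, some member has $\widehat L_1=0$ and $L_0=1/2$. All constants stay fixed as $m$ grows, and $\tau$ can be arbitrarily small. Hence (2) fails for learned networks, and neither condition implies a length independent bound that tends to zero.

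## 4 SKETCH OF PROOFS

### 4.1 Backbone Theorem

Changing the weights by $\vartheta$ is the same as applying the disturbance $\xi_k=\vartheta_Ux_k+\vartheta_Wh_{k-1}+\vartheta_b$. This disturbance is small uniformly in $k$, but it varies with $k$, so a constant bias cannot stand in for it. We apply Lemma 2.3 to the loss "not $r/2$-robust". For networks near $P$, this loss lies between the error of $P$ and the $r$-robust loss of $P$. A prior wider than the posterior produces the logarithm.

### 4.2 Saturated SRNs

On a contractive run we can write $h_k=s_k+v_k/\omega$, with $s_k\in\{\pm1\}^d$ and $v_k\in[-1,1]^d$. Then $Wh_k=Ws_k+(W/\omega)v_k$. The second term involves bounded numbers only, and we round them. The first involves unbounded weights but only $2^d$ states, and we count its behaviours with a hyperplane arrangement. The result is a finite automaton that predicts the label and also checks saturation as it runs.

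### 4.3 Lower Bounds

A long input can act as a program. Three extra neurons can evaluate any disjunction of conjunctions of tests supplied by the input. Therefore networks that can be told apart in pairs form an independent family. For Theorem 3.6, the input tries every value of the unknown constant bias on a fine grid, and so recalibrates the network.

## 5 DISCUSSION AND RELATED WORKS

The closest work is that of Mitarchuk et al. (2024). The setting, the saturation threshold and the local contraction argument behind Lemma B.1 are theirs. The other length independent bounds we know for real-valued states assume stability (Chen et al., 2020; Eringis et al., 2024; Rácz et al., 2024; Mohri, 2026). For networks with Gaussian noise, Fathollah Pour and Ashtiani (2023) obtain a norm-free bound that grows as $p\ln T$.

The proof of Theorem 3.1 combines known ideas. Trading weight perturbations for hidden-layer perturbations is the idea of the all-layer margin of Wei and Ma (2020). We measure them by their maximum over time, which removes the length. The truncated posterior appears in Neyshabur et al. (2018). The union over prior variances appears in Langford and Caruana (2001), and the resulting logarithm in Foret et al. (2021).

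Lemma 3.4 is the standard argument that Occam's bound is tight for independent errors (Langford, 2005). Counting transition maps is classical for *threshold* networks (Koiran and Sontag, 1998), and Baldi and Vershynin (2018) count $2^{(1+o(1))d^3}$ of them. Doron-Arad et al. (2026) study the VC dimension of a single iterated threshold gate. Theorem 3.3 shows that saturated tanh networks, despite their continuous states, cost no more than threshold networks to leading order.

Our results have limits. The lower bounds use exponentially long sequences, so they constrain only length independent guarantees. We do not claim optimality for small norms, for the stable subclass, or in the dependence on $\kappa$. The loss $\widehat L^{\,r}$ may be hard to compute in general, although Proposition 3.2 bounds it from a forward pass. Finally, Theorem 3.6(i) uses $\alpha>0$. We do not know whether (1) suffices when $\alpha=0$ and $u$ is fixed.

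## 6 CONCLUSION

To leading order, length independent generalization costs $\log_2(R/r)$ bits per parameter for robust SRNs. For saturated SRNs on a finite alphabet it costs $d$ bits per parameter, whatever the weights. Whether gated architectures admit a similar norm-free bound remains open.

# APPENDICES

## A PROOF OF THEOREM 3.1

**From weights to disturbances.** For $\vartheta\in\mathbb R^p$, let
$$\Phi(\vartheta)=\sup_{x\in\mathcal A}\|\vartheta_Ux\|+\sqrt{d+1}\,\left\|\begin{pmatrix}\vartheta_W&\vartheta_b\\ \vartheta_V&\vartheta_c\end{pmatrix}\right\|.$$
A run of $P+\vartheta$ under $\xi$ is a run of $P$ under the disturbances $\xi_k+\vartheta_Ux_k+\vartheta_Wh_{k-1}+\vartheta_b$ and $\xi_{T+1}+\vartheta_Vh_T+\vartheta_c$. All states lie in $[-1,1]^d$, so the added terms have norm at most $\Phi(\vartheta)$. The same holds with the two networks exchanged. Hence, if $\Phi(\vartheta)\le r/2$,

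$$r\text{-robust for }P\ \Rightarrow\ \tfrac r2\text{-robust for }P+\vartheta\ \Rightarrow\ \text{positive margin for }P.\tag{3}$$

**Posterior and prior.** Chevet's inequality with Gordon's constant (Vershynin, 2018, Section 8.7) states the following. If $M$ is a standard Gaussian matrix with $n$ rows and $\mathcal T$ is a bounded set, then
$$\mathbb E\sup_{x\in\mathcal T}\|Mx\|\le w(\mathcal T)+\sqrt n\sup_{x\in\mathcal T}\|x\|.$$
So for $G\sim\mathcal N(0,I_p)$ we have $\mathbb E\Phi(G)\le B\sqrt d+w(\mathcal A)+2(d+o)=\Lambda/4$. By Markov's inequality, the symmetric event $E=\{\Phi(G)\le\Lambda/2\}$ has probability at least $1/2$.

Put $\rho=r/\Lambda$, and let $\mathcal Q$ be the law of $P+\rho G$ given $E$. The prior is
$$\pi=\sum_{j\ge0}\frac{\pi_j}{(j+1)(j+2)},\qquad \pi_j=\mathcal N(0,\rho^2e^{2j/p}I_p).$$
It does not depend on $P$.

**The divergence.** Let $K=K_r(P)$, $j=\lceil K\rceil$ and $t=e^{-2j/p}$. By symmetry $\mathbb E[G\mid E]=0$, so
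$$KL(\mathcal Q\|\pi_j)=\ln\frac1{\mathbb P(E)}+j+\frac{t\|P\|_{\rm Fro}^2}{2\rho^2}-\frac{1-t}2\,\mathbb E\big[\|G\|^2\mid E\big].$$
We use three estimates.

- Since $j\ge K$, we have $t\|P\|_{\rm Fro}^2/\rho^2\le p(1-t)$.
- Since $\|G\|^2$ has variance $2p$ and $\mathbb P(E)\ge1/2$, Cauchy–Schwarz for $\mathrm{Cov}(\|G\|^2,\mathbf 1_E)$ gives $\mathbb E[\|G\|^2\mid E]\ge p-\sqrt{2p}$.
- We have $1-t\le\min(1,2j/p)\le\sqrt{2j/p}$.

Together they give $KL(\mathcal Q\|\pi_j)\le\ln2+j+\sqrt j$. Using $j\le K+1$ and $\ln(1+x)\le\sqrt x$,
$$KL(\mathcal Q\|\pi)\le j+\sqrt j+\ln\big(2(j+1)(j+2)\big)\le K+3\sqrt K+5.$$

Apply Lemma 2.3 to the loss "not $r/2$-robust". By (3), $\hat\ell_{\mathcal Q}\le\widehat L^{\,r}(P)$ and $\ell_{\mathcal Q}\ge L_0(P)$. The monotonicity of $\mathrm{kl}_+$ finishes the proof. ∎

## B STABLE AND SATURATED SRNs

### B.1 Auxiliary Lemma

**Lemma B.1.** *Take two runs of $P$ on one sequence, whose disturbances differ in norm by at most $r\le\kappa^2/8$ at each step. If the first is $\kappa$-contractive, then the second is $\kappa/2$-contractive, and $\|h_k-h_k'\|\le2r/(\kappa\omega)$ for all $k$.*

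*Proof.* We show by induction that $\|a_k-a_k'\|\le2r/\kappa$, which is at most $\kappa/4$. This is clear for $k=1$. Suppose it holds at $k$. Since $|(\ln\tanh')'|\le2$, everywhere between $a_k[j]$ and $a'_k[j]$ we have
$$\|W\|\tanh'\le(1-\kappa)e^{\kappa/2}\le\frac{1-\kappa}{1-\kappa/2}\le1-\frac\kappa2 .$$
Together with $\tanh'\le1$, this gives both conclusions at time $k$. It also gives $\|a_{k+1}-a'_{k+1}\|\le(1-\kappa/2)\,2r/\kappa+r=2r/\kappa$. ∎

**Proof of Proposition 3.2.** As tanh is increasing and 1-Lipschitz, the score $z[y]$ exceeds the others by more than $\gamma$. By Lemma B.1, a disturbance of size $r$ moves each score by at most $r(1+2\|V\|/(\kappa\omega))\le\gamma/2$. ∎

### B.2 Proof of Theorem 3.3

Multiply $(V,c)$ by $\kappa/\gamma$. This changes no prediction. Afterwards $\|V\|\le\omega$, and on every example that was $(\kappa,\gamma)$-good, $z[y]$ exceeds the other scores by more than $\kappa$. We build a classifier $f_P$, allowed to abstain, such that

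$$(X,y)\text{ good}\ \Rightarrow\ f_P(X)=y\ \Rightarrow\ \text{positive margin for }P.\tag{4}$$

**The automaton.** Let $\nu=\lceil96d^{3/2}/\kappa^2\rceil$ and $\chi=\frac12\ln\omega$. Round the entries of $W/\omega$ and $V/\omega$ to $\nu^{-1}\mathbb Z\cap[-1,1]$, which gives $\hat W$ and $\hat V$. Round $1/\omega$ up to $\mu\in\nu^{-1}\mathbb Z$. The function $\phi(t)=2/(e^{2t}+\mu)$ is decreasing, and its range contains $(0,1]$.

Starting from $s_0=h_0$ and $\hat v_0=0$, and with $\mathrm{sgn}(0)=1$, define
$$\tilde a_k=Ux_k+Ws_{k-1}+b+\hat W\hat v_{k-1},\qquad s_k=\mathrm{sgn}(\tilde a_k),$$
$$\hat v_k[j]=-\frac{s_k[j]}{\nu}\,\#\big\{1\le n\le\nu:\ |\tilde a_k[j]|\le\chi+\phi^{-1}(n/\nu)\big\}.$$
Let $\lambda\ge0$ be such that $|a|\ge\lambda$ is equivalent to $\|W\|\tanh'(a)\le1-\kappa/2$. If $|\tilde a_k[j]|<\lambda$ for some $k$ and $j$, then $f_P$ abstains. Otherwise it forms $\hat z=Vs_T+c+\hat V\hat v_T$. It returns $y$ if $\hat z[y]$ exceeds all other coordinates by at least $\kappa/2$, and abstains if there is no such $y$.

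**The automaton follows a disturbed run.** Put $\tilde h_k=\tanh\tilde a_k$ and $v_k=\omega(\tilde h_k-s_k)$. Then $(\tilde a_k)$ is the run of $P$ under
$$\xi_1=0,\qquad\xi_{k+1}=\hat W\hat v_k-(W/\omega)v_k .$$
Suppose that all coordinates of $\tilde a_k$ are at least $\lambda$ in absolute value. Then
$$|v_k[j]|=\frac2{e^{2(|\tilde a_k[j]|-\chi)}+1/\omega}\le\omega(1-\tilde h_k[j]^2)\le1 .$$
The denominator is thus at least $2$, so replacing $1/\omega$ by $\mu$ lowers the fraction by at most $1/(2\nu)$. The number $|\hat v_k[j]|$ is the new fraction rounded down to $\nu^{-1}\mathbb Z$. Therefore $|\hat v_k[j]-v_k[j]|\le2/\nu$.

It follows that every coordinate of $\xi_{k+1}$, and of $\hat V\hat v_k-(V/\omega)v_k$, is at most $3d/\nu$ in absolute value. In particular $\|\xi_{k+1}\|\le\kappa^2/32$.

**Proof of (4).** Suppose the undisturbed run is $\kappa$-contractive. If the simulated run is $\kappa/2$-contractive up to time $k$, then $\xi_1,\dots,\xi_{k+1}$ have norm at most $\kappa^2/32$. Lemma B.1, applied to the prefix of length $k+1$, extends its contractiveness to time $k+1$. So the whole simulated run is $\kappa/2$-contractive.

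Now suppose only that the simulated run is $\kappa/2$-contractive. Apply Lemma B.1 with this run first and with $\kappa/2$ in place of $\kappa$. We get $\|h_T-\tilde h_T\|\le\kappa/(8\omega)$, and hence
$$\|z-\hat z\|_\infty\le\kappa/8+\kappa/32<\kappa/4 .$$
Differences of scores thus change by less than $\kappa/2$. Both implications in (4) follow.

**Counting.** There are at most $(2\nu+1)^p$ triples $(\hat W,\hat V,\mu)$. Fix one. Every coordinate of $\hat W\hat v$, and every difference of two coordinates of $\hat V\hat v$, lies in $\mathcal G=\nu^{-2}\mathbb Z\cap[-2d,2d]$. Thus $f_P$ is determined, on sequences of all lengths, by the signs of
$$(Ux+Ws+b)[j]+t-\zeta\qquad\text{and}\qquad(Vs+c)[y]-(Vs+c)[y']+t-\kappa/2,$$
where $x\in\mathcal A$, $s\in\{\pm1\}^d\cup\{h_0\}$, $t\in\mathcal G$, and $\zeta$ is one of $0$, $\pm\lambda$, $\pm(\chi+\phi^{-1}(n/\nu))$.

These are $M=2^d(p/\kappa)^{O(1)}$ affine functions of $(P,\chi,\lambda)\in\mathbb R^{p+2}$. Now $M$ affine functions on $\mathbb R^n$ have at most $\sum_{i\le n}2^i\binom Mi\le(2M+1)^n$ sign vectors in $\{-,0,+\}^M$. This follows by induction, since a new hyperplane splits each face that it crosses into three. So the set $\mathcal F$ of all classifiers $f_P$ satisfies
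$$\ln|\mathcal F|\le p\ln(2\nu+1)+(p+2)\ln(2M+1)=pd\ln2+O\big(p\ln(p/\kappa)\big).$$

Apply Lemma 2.3 to the loss $\mathbf 1_{\{f(X)\ne y\}}$, with the uniform prior on $\mathcal F$ and the posterior concentrated on $f_P$. By (4), the theorem follows. ∎

## C LOWER BOUNDS

### C.1 Auxiliary Lemmas

**Proof of Lemma 3.4.** Draw the example $(X_S,1)$, where $S$ omits each $\theta$ independently with probability $\ell$. Every member has risk $\ell$. Their numbers of failures on the sample are independent binomial variables. Each equals $qm$ with probability at least $e^{-m\,\mathrm{kl}(q\|\ell)}/(m+1)\ge3/N$ (Cover and Thomas, 2006, Theorem 11.1.4). The probability that none does is at most $e^{-3}<0.05$.

For the shattering, index $2^n\le N$ members by $\{1,2\}^n$ and use the sets $S_i=\{\theta:\theta[i]=1\}$. ∎

A *drive* is a term of a pre-activation that is set by the current input. A *core* is a finite family of recurrent layers, indexed by $\Theta$, with a distinguished neuron $g$. A *test* is an input word together with a sign $\sigma$. It *passes* if $\sigma g\ge0.8$ at the end of the word, and *fails* if $\sigma g\le0$; it may do neither. A *clause* is a finite list of tests.

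**Lemma C.1 (Selection).** *Fix a set of allowed disturbances, all with coordinates in $[-1,1]$. Suppose that each $\theta$ has a finite set $\mathcal K_\theta$ of clauses such that, for every allowed disturbance and wherever the tests occur in the input:*

1. *in layer $\theta$, all tests of some clause of $\mathcal K_\theta$ pass;*
2. *in each layer $\theta'\ne\theta$, every clause of $\mathcal K_\theta$ has a test that fails.*

*Then one can add three neurons $A^+,A^-,O$ so that every $S\subseteq\Theta$ has a sequence $X_S$ with the following property. Under every allowed disturbance, the final value of $O$ is at least $0.9$ if $\theta\in S$ and at most $-0.9$ otherwise.*

*Proof.* Give $A^\sigma$ and $O$ the pre-activations
$$10(2A^\sigma+\sigma g+e_\sigma)\qquad\text{and}\qquad10(3O+A^++A^-+e),$$
where the drives $e_\pm$ and $e$ are zero by default. Call a neuron *high* if it is at least $0.9$, and *low* if it is at most $-0.9$. Since $\tanh2>0.9$, a bracket of absolute value at least $0.3$ makes its neuron high or low according to its sign. Substitution gives the following rules.

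| Step | Drives | Effect |
|---|---|---|
| default | $0$ | A high neuron stays high, and a low one stays low. |
| clear | $e=-6$, $e_\pm=4$ | $O$ becomes low, and $A^\pm$ become high. |
| reset | $e_\pm=4$ | $A^\pm$ become high. |
| check $\sigma$ | $e_\sigma=-2.3$ | A high $A^\sigma$ stays high if $\sigma g\ge0.8$. If $\sigma g\le0$ or $A^\sigma$ was low, then $A^\sigma$ is low. |
| commit | $e=2$ | $O$ is high if it was high or both $A^\pm$ were. It is low if it was low and one of $A^\pm$ was low. |

The sequence $X_S$ starts with a clear. Then, for each $\theta\in S$ and each clause of $\mathcal K_\theta$, it contains a reset, each test followed by the check of its sign, and a commit.

In a layer indexed by an element of $S$, some commit finds both $A^\pm$ high, and $O$ is high from then on. In any other layer, every commit finds one of $A^\pm$ low, so $O$ stays low. ∎

**Lemma C.2 (Switch).** *Let $g_*=\sqrt3/2$ and $v_*=4g_*-\tanh^{-1}g_*\in(2,3)$. Suppose that $g_0\le-g_*$ and $g_{k+1}=\tanh(4g_k+v_k)$.*

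1. *If all $v_k\le v_*$, then all $g_k\le-g_*$.*
2. *If all $v_k\ge v_*+\zeta$ with $\zeta>0$, then $g_k\ge g_*$ for all $k\ge4/\zeta+2$.*

*Proof.* The first claim follows from monotonicity and $\tanh(-4g_*+v_*)=-g_*$.

On $(-1,g_*]$, the function $\tanh^{-1}g-4g$ has maximum $v_*$, attained at $-g_*$. In the second case, $\tanh^{-1}g_k$ therefore increases by at least $\zeta$ per step while $g_k\le g_*$. It is at least $-2$ at $k=1$, and $\tanh^{-1}g_*<2$. Once $g_k\ge g_*$, this persists. ∎

### C.2 Proof of Theorem 3.5(a)

**The core.** It has $n=d-4$ registers, whose values we denote by $h$, and a switch $g$. Let $H\ge10$ and $Z=nH$. An index $\theta$ consists of:

- an $n\times n$ matrix with rows $W_l$, zero diagonal, and entries in $10r\mathbb Z\cap[-H,H]$;
- vectors $U_1,\dots,U_n$ from a maximal $10r$-separated subset of the ball of radius $H$ in $\mathbb R^{u-9}$.

By a volume comparison, $|\Theta|\ge(H/(10r))^{n(n+u-10)}$. Register $l$ and the switch have the pre-activations
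$$\langle W_l,h\rangle+\langle U_l,x'\rangle+\psi(l)\qquad\text{and}\qquad4g+\textstyle\sum_lh[l]+e_g .$$
The input supplies a vector $x'$ with $\|x'\|\le1$, a polynomial $\psi$ of degree at most $4$, and the drive $e_g$. Note that $|\langle W_l,h\rangle+\langle U_l,x'\rangle|\le Z$. The allowed disturbances are those of size at most $r$.

**An input for each pair.** Let $\theta\ne\theta'$. Let $\Delta\ge10r$ be the largest of the numbers $|W_l[j]-W'_l[j]|$ and $\|U_l-U'_l\|$, and say it is attained at $l=i$. We can choose $j\ne i$, a vector $s\in\{\pm1\}^n$ equal to $-1$ outside coordinate $j$, and $x'$, such that
$$|\langle W'_i-W_i,s\rangle+\langle U'_i-U_i,x'\rangle|\ge\Delta .$$
Indeed, flipping a suitable $s[j]$, or a suitable unit vector $x'$, changes the expression inside the absolute value by $2\Delta$. Exchanging $\theta$ and $\theta'$ if needed, assume that this expression is positive. Put $t=-\langle W_i,s\rangle-\langle U_i,x'\rangle$ and
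$$\psi(l)=t+(3Zs[j]-t)\frac{l-i}{j-i}-8nZ(l-i)^2(l-j)^2 .$$
Then $\psi(i)=t$, and $s[l]\psi(l)\ge3Z$ for all $l\ne i$.

**This input separates the pair.** Feed it repeatedly. Compare a run of $\theta$ with a run of $\theta'$, with arbitrary initial states and arbitrary allowed disturbances. Let $\iota=4e^{-2Z}$.

For $l\ne i$, both runs have $s[l]a_k[l]\ge Z$. In that range tanh is $\iota$-Lipschitz and within $\iota$ of $s[l]$. Put
$$E_k=\max_{l\ne i}|h_k[l]-h'_k[l]|,\qquad I_k=|h_k[i]-h'_k[i]| .$$
Then $E_k\le\iota$ for $k\ge1$. Since the diagonal is zero and $n\Delta+2r\le Z\Delta$,
$$I_{k+1}\le Z(E_k+\Delta),\qquad E_{k+1}\le\iota Z(E_k+I_k+\Delta).$$
So $E_{k+2}\le2\iota Z^2(\max(E_k,E_{k+1})+\Delta)$. As $Z\ge20$, there is a $k_0$, depending only on $n$, $H$ and $r$, such that $E_k\le5\iota Z^2\Delta$ for $k\ge k_0$. For these $k$ we get $ZE_k\le\bar\Delta/100$, where $\bar\Delta=\min(\Delta,1)\ge10r$.

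For $k>k_0$ it follows that $|a_k[i]|\le Z\iota+r\le0.11$ and
$$a'_k[i]-a_k[i]\ge\Delta-n\iota\Delta-\Delta/100-2r\ge0.75\Delta .$$
Since $\tanh'\ge1/2$ on $[-0.86,0.86]$,
$$\textstyle\sum_lh'_k[l]-\sum_lh_k[l]\ge0.375\bar\Delta-0.01\bar\Delta\ge3r .$$
The initial states were arbitrary, so this also holds when the two sums are taken at different times after $k_0$. Hence there is a $\varrho\in[-n,n]$ such that, after time $k_0$, the sum of the registers is at most $\varrho-3r/2$ in every run of $\theta$, and at least $\varrho+3r/2$ in every run of $\theta'$.

**The tests.** Feed this input for $k_0+1$ steps with $e_g=-n-10$, which makes $g\le-g_*$. Continue for $\lceil8/r\rceil+2$ steps with $e_g=v_*-\varrho$. By Lemma C.2 with $\zeta=r/2$, the word ends with $g\le-g_*$ under $\theta$ and with $g\ge g_*$ under $\theta'$.

By choosing the sign, we get a test that passes for either prescribed member of the pair and fails for the other. Let $\mathcal K_\theta$ be the single clause with one such test for each $\theta'\ne\theta$. Apply Lemma C.1 and take the scores $z=(O,-O)$. The resulting family is independent for $r$-robustness.

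**Norms.** The input carries $x'$ and nine scalars: five coefficients of $\psi$, and $e_g,e_+,e_-,e$. As a polynomial in $l/n$, $\psi$ has coefficients $O(n^6H)$. Encode $x'$ as $x'/2$, scale each scalar into $[-1/4,1/4]$, and compensate in $U$. The inputs then lie in the unit ball, and $\|P_\theta\|_{\rm Fro}\le c_1d^7H$ for an absolute constant $c_1$. Take $H=R/(c_1d^7)$ and $c_0=10c_1$. ∎

### C.3 Proof of Theorem 3.5(b)

We first use the sign activation, with no disturbance. The proof of Lemma C.1 applies unchanged. With one-hot inputs, each letter can give any drive to each neuron. We use five letters for clear, reset, the two checks and commit. Two letters are *shifts*, and the other $u-7$ are *queries*.

The core has $n=d-3$ registers, and $g$ is register $n$. Register $1$ has pre-activation $+1$ on one shift letter and $-1$ on all other letters. Register $i\ge2$ has pre-activation
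$$Mh[i-1]+\langle W_i,h\rangle+\text{drive},\qquad W_i[i-1]=0 .$$
The drive is $t_{i,x}-M$ on query $x$, it is $-3M$ on clear, and it is $0$ otherwise. The constant $M$ exceeds every $\|W_i\|_1+|t_{i,x}|$ in the family. The offsets are chosen so that $\langle W_i,h\rangle+t_{i,x}$ never vanishes on $\{\pm1\}^n$.

After the initial clear, all neurons are $\pm1$. A shift letter copies register $i-1$ into register $i$, so $n$ shifts can load any state $h$. If $h[i-1]=1$, query $x$ writes
$$f_{i,x}(h)=\mathrm{sgn}(\langle W_i,h\rangle+t_{i,x})$$
into register $i$. Then $n-i$ shifts carry this value to $g$. So two cores with different tuples $(f_{i,x})$ are separated by a test, and Lemma C.1 applies with single clauses as before.

Each $f_{i,x}$ is a threshold function of $n-1$ binary variables. Zuev (1989) proved that there are $2^{(1-o(1))n^2}$ such functions. For the first query, choose any of them, and represent it by a $W_i$ whose $2^{n-1}$ signed sums are distinct. A small perturbation achieves this. For each of the other $u-8$ queries, the offset can then produce at least $2^{n-1}$ different functions. These choices are independent across registers, so
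$$\log_2N\ge(n-1)\big[(1-o(1))n^2+(u-8)(n-1)\big]=(1-o(1))\,pd .$$

Finally, multiply $U$ and $W$ by $\Gamma$ and return to tanh. In the threshold network no pre-activation vanishes on any $X_S$. By induction on $k$, $a_k/\Gamma$ converges to the threshold pre-activation as $\Gamma\to\infty$. Thus $1-h_k[j]^2$ decays exponentially in $\Gamma$, while $\|W\|$ grows linearly. There are finitely many pairs $(\theta,S)$, so all these runs are $\frac12$-contractive for large $\Gamma$. With $z=(O,-O)$, we have $\|V\|=\sqrt2$, and the margins tend to $2\tanh1>1$. ∎

### C.4 Proof of Theorem 3.6

**(i)** Let $\Theta=\{1/N,2/N,\dots,1\}$ and $\zeta=1/(5N)$. The core is one switch, with pre-activation $4g+\theta x'+e_g$ and $|x'|\le1$. The allowed disturbances are the constant ones of norm at most $1$. If $\varepsilon_g$ is the disturbance of the switch, its effective threshold is $v=v_*-\varepsilon_g\in[1,4]$.

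Every test starts with one step with $x'=0$ and $e_g=-10$. It then holds a constant input for $4/\zeta+2$ steps. For each guess $a\in\zeta\mathbb Z\cap[1,4]$, the set $\mathcal K_\theta$ has a clause of three tests.

- Two tests have sign $+$, with $x'=\pm1$ and $e_g=a+2\zeta\mp\theta$. In layer $\theta'$, their total drives are $a+2\zeta\pm(\theta'-\theta)$.
- One test has sign $-$, with $x'=0$ and $e_g=a-2\zeta$.

We check the hypotheses of Lemma C.1 using Lemma C.2. In layer $\theta$, all three tests pass when $|a-v|\le\zeta$. In a layer $\theta'\ne\theta$ we have $|\theta'-\theta|\ge5\zeta$. If $a-2\zeta\ge v+\zeta$, the third test fails. Otherwise $a+2\zeta-|\theta'-\theta|<v$, and one of the first two fails. So Lemma C.1 applies.

Add $996$ readout neurons, each with pre-activation $10(O+e')$. Keep $e'=-2$ throughout $X_S$, and append one last step with $e'=0$. Let the scores be the mean of the readouts and its negative. Then $\|V\|=\sqrt{2/996}$, and the margins exceed $1$.

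At each time, the pre-activation of a readout has absolute value at least $8$, and its sign does not depend on the disturbance. Each of the other four neurons moves by at most $2$. Therefore
$$\|\tilde h_k-h_k\|\le\sqrt{16+996\,(2e^{-16})^2}\le5 .$$
Also $\bar\gamma=\min(1,44\|V\|)=1$ and $4\|V\|\alpha<0.9$, so (1) holds. The six inputs $x',e_g,e_+,e_-,e,e'$ and all weights are bounded independently of $N$. A fixed rescaling gives $B=1$.

**(ii)** Take two banks of neurons, each a copy of the network of (i) with the same input weights, and use the recurrent matrix
$$\begin{pmatrix}0&W\\W&0\end{pmatrix}.$$
Call the first bank *active* at odd times and the second at even times. With two more input coordinates, give the inactive bank a drive so large that all its neurons exceed $\beta$. The size of this drive depends only on $\beta$, and a fixed rescaling keeps $B=1$.

The active bank reads only the previously active bank, so it reproduces the original run exactly. Make each $X_S$ of even length by repeating the initial clear if needed, and read the scores from the second bank. The outputs are unchanged, and every neuron exceeds $\beta$ at least once in any two consecutive steps. ∎
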